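# On the Statistical Limits of Stochastic Sharpness-Aware Minimization: Tight Rates for Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behdin and Mazumder showed that full-batch Sharpness-Aware Minimization (SAM) can keep its error bounded in indefinite kernel regression, where gradient descent diverges. They asked what changes when SAM is stochastic. We determine the best prediction error of one-pass stochastic SAM in this problem, over all schedules of step sizes, perturbation radii and batch sizes. Suppose there are $N$ samples, the target lies in the Kreĭn space of the kernel, and the eigenvalues of both signs decay as $j^{-\alpha}$ with $\alpha>1$. If every step is stable, as in the full-batch theory, the optimal error is of order $N^{-1/3}$ whatever the value of $\alpha$. If arbitrarily long steps are allowed and the eigenfunctions are bounded, it is $N^{-2\alpha/(3\alpha+1)+o(1)}$. Both rates are polynomially slower than the minimax rate $N^{-\alpha/(\alpha+1)}$. We also find the optimal exponents at every other level of smoothness.

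## 1 Introduction

SAM [2] evaluates the gradient after a short ascent step and then descends along that gradient. It was designed to find flat minima, and most of its theory concerns the geometry of its solutions. Behdin and Mazumder [1] studied its prediction error. Their strongest separation from Gradient Descent (GD) occurs in regression with an indefinite kernel. Along an eigenvector with eigenvalue $d$, one SAM step multiplies the bias by $1-\eta d-\eta\rho d^2$. When $d<0$, GD diverges, while a large radius $\rho$ lets SAM contract [1, Theorem 4 and Proposition 2].

That analysis uses full batches. For linear regression, [1, Appendix D] finds that stochasticity speeds up the mean trajectory of SAM, and it leaves richer models open. In this paper, we find how well stochastic SAM can learn with an indefinite kernel.

**Related Work.** The attraction of SAM to saddle points, which underlies the result of [1], is studied in [4, 5]. A diffusion approximation in [4] indicates that small batches help SAM escape. The extra drift caused by using one batch for both gradients is computed in [3] near minima, and it is an instance of the double sampling problem [13]. Sampling can also make the related extragradient method diverge [6, 7]. These works concern optimization and stability, and they give no nonparametric rates.

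For indefinite kernels, [8] gives learning rates for a regularized least squares estimator. For positive semidefinite kernels, minimax rates are classical [14], and one-pass Stochastic Gradient Descent (SGD) attains them over a range of smoothness [9]. Decaying step sizes and varying batch sizes for least squares SGD are analyzed in [15] and [10], respectively. Our long-step construction uses the stable ordering of Chebyshev steps due to Lebedev and Finogenov [11], developed for noisy gradients in [12]. We know of no earlier learning rate, upper or lower, for stochastic SAM with an indefinite kernel.

**Summary of Results and Approach.** Consider an eigenvalue $-\mu<0$. Two effects limit SAM in this direction.

First, each sample interacts with itself through the diagonal of the kernel. This adds an ordinary gradient step, which is the source of the speed-up in [1, Appendix D]. Along a negative eigenvalue that step points the wrong way, and it cancels the benefit of the ascent unless the batch has more than $1/\mu$ samples. A stable step contracts by $O(\mu^2)$, so learning this direction takes order $\mu^{-3}$ samples.

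Second, the term that does contract is a sum over pairs of samples. It carries a second-order variance that SGD does not have. We show that no schedule avoids this variance, and we construct schedules that match the resulting bounds.

**Our contributions.** **(i)** We prove lower bounds along each small negative eigenvalue, valid for every target and schedule. **(ii)** We find the optimal error of stable schedules up to constant factors. **(iii)** For targets in the Kreĭn space, we show that the stable rate $N^{-1/3}$ cannot be improved by faster eigenvalue decay, noiseless labels, iterate averaging or adaptive tuning. **(iv)** We find the optimal exponent over all schedules, using a multiscale sequence of long steps.

## 2 Stochastic SAM: An Overview

Let $K$ be a symmetric kernel. For a batch $B$ of $b$ observations, the kernel gradient of the averaged least squares loss is
$$\nabla L_B[h]=\frac1b\sum_{i\in B}\big(h(x_i)-y_i\big)K(x_i,\cdot).$$
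We combine the KernelSAM update of [1] with the fresh sampling of [1, Appendix D]. Starting from $h_0=0$,
$$h_k=h_{k-1}-\eta_k\nabla L_{B_k}\big[h_{k-1}+\rho_k\nabla L_{B_k}[h_{k-1}]\big],\tag{1}$$
where $B_k$ consists of $b_k$ new observations. As in [1], the ascent step is not normalized.

A *schedule with budget $N$* is a finite deterministic sequence $(\eta_k,\rho_k,b_k)$ with $\eta_k,\rho_k\ge0$ and $\sum_kb_k\le N$. Its output $\hat h$ is the last iterate. The schedule is *$\Lambda$-stable* if
$$\eta_k(1+\rho_k)\le\Lambda\quad\text{for all }k.$$
This covers the regime in which [1] obtains bounded error. Indeed, $|1-\eta d-\eta\rho d^2|\le1$ for one positive eigenvalue $d$ already gives $\eta(1+\rho)\le2/\min(d,d^2)$.

### 2.1 Overview of Results

Let the target have smoothness $s$, let the eigenvalues decay as $j^{-\alpha}$, and put $\beta=2s+1/\alpha$. The optimal error is $N^{-2s/\gamma}$, with $\gamma$ given below. The second row holds up to a factor $N^{o(1)}$.

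| | $\beta\le2$ | $2\le\beta\le4$ | $\beta\ge4$ |
|---|---|---|---|
| Stable schedules (Theorem 2) | $3$ | $2+\beta/2$ | $\beta$ |
| All schedules (Theorem 3) | $1+\beta/2$ | $\beta$ | $\beta$ |
| Classical minimax rate | $\beta$ | $\beta$ | $\beta$ |

## 3 Statistical Model

We observe $y_i=\bar h(x_i)+\epsilon_i$, where the $x_i$ are i.i.d. from $P_X$. The noise values are i.i.d., independent of the design, with mean zero and variance $\sigma^2$. We write $\|\cdot\|$ for the norm of $L^2(P_X)$.

Let $T$ be the integral operator of $K$ on $L^2(P_X)$. Its nonzero eigenvalues are $d_1,d_2,\dots$, ordered by decreasing magnitude, with orthonormal eigenfunctions $\phi_j$. Its negative eigenvalues, in the same order, are $-\mu_1,-\mu_2,\dots$. We use the following assumptions.

**(A1)** $P_X$ has compact support, on which $K$ is continuous and $K(x,x)=1$.

**(A2)** $|d_j|\le\kappa_2j^{-\alpha}$ for all $j$, where $\alpha\ge1$.

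**(A3)** $\mu_j\ge\kappa_1j^{-\alpha}$ for all $j\geq 1$, where $\kappa_1>0$.

**(A4)** $\sup_j\|\phi_j\|_\infty<\infty$.

Assumption (A1) is in force throughout. Any radial kernel that is positive at the origin has unit diagonal after rescaling. On the support of $P_X$, (A1) gives
$$R:=\max|K|\in[1,\infty),\qquad v:=\min_x\int K(x,x')^2\,dP_X(x')>0.$$
We need (A3) only for lower bounds and (A4) only for the long-step upper bound.

For $s>0$, the target class is
$$\mathcal H_s=\Big\{\bar h=\sum_ju_j\phi_j:\ \sum_ju_j^2|d_j|^{-2s}\le1\Big\}.$$
The case $s=1/2$ is the unit ball of the Kreĭn space given by the spectral decomposition of $K$. It is the counterpart of the well-specified model in [1]. We define
$$\mathrm{Error}=\mathbb E\|\hat h-\bar h\|^2,\qquad \mathrm{Error}_j=\mathbb E\langle\hat h-\bar h,\phi_j\rangle^2.$$
Let $\mathcal R(N)$ be the infimum of $\sup_{\bar h\in\mathcal H_s}\mathrm{Error}$ over schedules with budget $N$. Let $\mathcal R_\Lambda(N)$ be the same infimum over $\Lambda$-stable schedules, for a fixed $\Lambda>0$. Constants $C$ may depend on $K,P_X,\alpha,s,\sigma,\Lambda$, but not on $N$ or $\bar h$.

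The benchmark rate is attainable in this model. Under (A2) and (A4), estimating $u_j$ by $N^{-1}\sum_iy_i\phi_j(x_i)$ for $j\le J$ gives error at most $C(J/N+J^{-2s\alpha})$. For the best $J$, this is $O(N^{-2s/\beta})$.

## 4 Main Results

### 4.1 A Single Negative Eigenvalue

Our first result holds for each target separately, so the schedule may be chosen with knowledge of $\bar h$.

**Theorem 1.** *Let $d_j=-\mu<0$ with $\mu^2\le v/2$, and consider a schedule with budget $N$.*

**(1)** *One has*
$$\mathrm{Error}_j\ge\min\Big\{\frac{u_j^2}4,\ \frac{\sigma^2}{4N}+\frac{\sigma^2v}{8N^2\mu^2}\Big\}.$$

**(2)** *If the schedule is $\Lambda$-stable and $2\Lambda\mu^2\le1$, then*
$$\mathrm{Error}_j\ge\min\Big\{\frac{u_j^2}4,\ \frac{\sigma^2}{4N}+\frac{\sigma^2v}{32\Lambda N^2\mu^4}\Big\}.$$

**(3)** *If in addition $4\Lambda N\mu^3\le1$, then $\mathrm{Error}_j\ge u_j^2/4$.*

*Parts (2) and (3) also hold when $\hat h$ is any deterministic convex combination of the iterates. Part (3) also holds for the last iterate when each $(\eta_k,\rho_k,b_k)$, and the decision to stop, may depend on $\bar h$ and on all earlier batches.*

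The term $\sigma^2/N$ is the usual cost of estimating one coefficient. The other terms come from the negative sign of the eigenvalue.

### 4.2 Stable Schedules

**Theorem 2.** *Let $\gamma_1=\max\{3,\,2+\beta/2,\,\beta\}$. Under (A2),*
$$\mathcal R_\Lambda(N)\le CN^{-2s/\gamma_1}.$$
*This is attained with a constant batch size, a constant radius and a polynomially decaying step size. If (A3) also holds and $\sigma>0$, then $\mathcal R_\Lambda(N)\ge C^{-1}N^{-2s/\gamma_1}$.*

For $s=1/2$, the rate is the same for a much larger class of kernels.

**Proposition 1.** *Suppose $T$ is trace class and has infinitely many negative eigenvalues. For $s=1/2$ and every $\sigma\ge0$,*
$$0<\limsup_{N\to\infty}N^{1/3}\,\mathcal R_\Lambda(N)<\infty.$$

**Remark 1.** The operator $T$ is trace class whenever $K=K_+-K_-$ with continuous positive semidefinite kernels $K_\pm$. Proposition 1 therefore applies even to noiseless problems with exponentially decaying eigenvalues. Its lower bound uses only Theorem 1(3), so it extends to averaging and to adaptive tuning.

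### 4.3 Arbitrary Schedules

Steps that are unstable on their own improve the rate. The next theorem gives the exact limit of this improvement.

**Theorem 3.** *Let $\gamma_2=\max\{1+\beta/2,\,\beta\}$. Under (A2) and (A3) with $\sigma>0$,*
$$\mathcal R(N)\ge C^{-1}N^{-2s/\gamma_2}.$$
*Under (A2) and (A4),*
$$\mathcal R(N)\le N^{-2s/\gamma_2+o(1)}.$$

In particular, when $s=1/2$ and $\alpha>1$, no schedule is minimax optimal.

**Remark 2.** A long step makes the error very large along the leading eigenfunctions. The sampling noise of later steps is proportional to this error and spreads it to all other directions. The construction must therefore control more than the mean trajectory. We nest Chebyshev cycles across many time scales and enlarge the batches just before and just after each long step.

## 5 A Worked Example

Let $P_X$ be uniform on the unit circle. Let $K(x,x')=g(\mathrm{dist}(x,x'))$, with the geodesic distance and $g(t)=\exp(-t^2)$. This kernel is known to be indefinite [16]. Its eigenfunctions are sines and cosines. Integration by parts gives the eigenvalue at frequency $f$ as
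$$\frac1\pi\int_0^\pi g(t)\cos(ft)\,dt=\frac{(-1)^fg'(\pi)}{\pi f^2}+O(f^{-3}).$$
Since $g'(\pi)\ne0$, (A1)–(A4) hold with $\alpha=2$. For $s=1/2$ and $\sigma>0$, the best stable schedule has error of order $N^{-1/3}$, and the best schedule overall has error $N^{-4/7+o(1)}$. The estimator of Section 3 has error $O(N^{-2/3})$.

## 6 Conclusion and Future Work

Stochastic SAM can learn along negative eigenvalues, as the full-batch theory suggests. However, it needs polynomially more samples than an optimal estimator unless the target is smooth enough. Stable schedules reach the minimax exponent exactly when $\beta\ge4$, and arbitrary schedules exactly when $\beta\ge2$.

Our results concern the expected error of update (1) for kernels with constant diagonal. They do not cover momentum, normalized ascent or repeated passes over the data. We also do not know whether the $o(1)$ in Theorem 3 can be removed.

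## Appendix A: Proof of Main Results

### A.1 A Preliminary Result

Let $e_k=h_k-\bar h$ and $e_{k,j}=\langle e_k,\phi_j\rangle$. Let $\mathcal F_k$ be generated by the first $k$ batches. For almost every $x$ we have $K(x,\cdot)=\sum_jd_j\phi_j(x)\phi_j$ in $L^2$. Hence $\|e_k\|^2=\sum_je_{k,j}^2$, and
$$\sum_jd_j^2\phi_j(x)^2\le R^2,\qquad\sum_jd_j^2\le R^2.\tag{A.1}$$
Define
$$a_k=\eta_k\Big(1+\frac{\rho_k}{b_k}\Big),\qquad c_k=\eta_k\rho_k\frac{b_k-1}{b_k},\qquad\lambda_k(d)=a_kd+c_kd^2.$$
Then $a_k+c_k=\eta_k(1+\rho_k)$ and $c_k\le(b_k-1)a_k$. For $\mu>0$, this gives
$$\lambda_k(-\mu)\le c_k\mu^2,\qquad\lambda_k(-\mu)>0\ \Longrightarrow\ b_k>1/\mu.\tag{A.2}$$
Conversely, suppose $c\ge0$ and $\nu(b-1)>1$. Then the polynomial $\lambda(d)=c\,d(d+\nu)$ is realized with batch size $b$ by
$$\eta=c\Big(\nu-\frac1{b-1}\Big),\qquad\rho=\frac b{\nu(b-1)-1}.\tag{A.3}$$

**Lemma A.1.** *One has $e_{k,j}=(1-\lambda_k(d_j))e_{k-1,j}+\xi_{k,j}$ with $\mathbb E[\xi_{k,j}\mid\mathcal F_{k-1}]=0$. Dropping the indices and writing $e=e_{k-1}$,*
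$$\mathbb E[\xi^2\mid\mathcal F_{k-1}]\ge\sigma^2\Big[\frac{\lambda(d)^2}b+\frac{c^2d^2(v-d^2)}{b^2}\Big],\tag{A.4}$$
$$\mathbb E[\xi^2\mid\mathcal F_{k-1}]\le\frac{8d^2}b\Big[(a^2+c^2d^2)(\sigma^2+\|\phi e\|^2)+c^2\|\phi\,Te\|^2+\frac{c^2R^2(\sigma^2+\|e\|^2)}b\Big].\tag{A.5}$$

*Proof.* Condition on $\mathcal F_{k-1}$ and let $r_i=e(x_i)-\epsilon_i$. Since $K(x_i,x_i)=1$, the residual at $x_i$ after the ascent step is
$$(1+\rho/b)r_i+\frac\rho b\sum_{l\ne i}K(x_i,x_l)r_l.$$
The coefficient of $\phi$ therefore changes by $-d(aU+cV)$, where
$$U=\frac1b\sum_i\phi(x_i)r_i,\qquad V=\frac1{b(b-1)}\sum_{i\ne l}\phi(x_i)K(x_i,x_l)r_l.$$
If $b=1$, then $c=0$ and the terms containing $c$ are absent. We have $\mathbb EU=\langle e,\phi\rangle$ and $\mathbb EV=d\langle e,\phi\rangle$, which proves the recursion.

Given the design, $aU+cV$ is affine in the noise. The coefficient of $-\epsilon_l/b$ is
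$$a\phi(x_l)+\frac c{b-1}\sum_{i\ne l}\phi(x_i)K(x_i,x_l).$$
Its mean given $x_l$ is $(a+cd)\phi(x_l)$. Its second moment is therefore $(a+cd)^2+c^2(v'-d^2)/(b-1)$, where $v'=\mathbb E[\phi(x_1)^2K(x_1,x_2)^2]\ge\max(v,d^2)$. The law of total variance gives (A.4).

For (A.5), let $F=\phi(x_1)K(x_1,x_2)r_2$. Its conditional means given the first and the second observation are $F_1=\phi(x_1)(Te)(x_1)$ and $F_2=d\phi(x_2)r_2$. Hoeffding's decomposition gives
$$\mathrm{Var}(V)\le\frac2b\big(\mathbb EF_1^2+\mathbb EF_2^2\big)+\frac{2\,\mathbb EF^2}{b(b-1)}.$$
Also $\mathbb EF^2\le R^2(\sigma^2+\|e\|^2)$ and $\mathrm{Var}(U)\le(\sigma^2+\|\phi e\|^2)/b$. The claim follows from $\mathrm{Var}(aU+cV)\le2a^2\mathrm{Var}(U)+2c^2\mathrm{Var}(V)$. ∎

For a deterministic schedule, write $\Pi_{i,k}(d)=\prod_{i<l<k}(1-\lambda_l(d))$. Martingale differences are orthogonal, so
$$\mathbb Ee_{k-1,j}^2=\Pi_{0,k}(d_j)^2u_j^2+\sum_{0<i<k}\Pi_{i,k}(d_j)^2\,\mathbb E\xi_{i,j}^2.\tag{A.6}$$
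Let $E_k=\mathbb E\|e_{k-1}\|^2$ be the error before step $k$. It is finite by (A.1), (A.5) and induction. Both of our upper bounds run steps $1,\dots,m-1$, so their final error is $E_m$.

### A.2 Proof of Theorem 1

Write $\lambda_k=\lambda_k(-\mu)$, and let $\hat h=\sum_{k=0}^m\omega_kh_k$ be a convex combination of the iterates. Put $P_k=\sum_{l\ge k}\omega_l\prod_{k<i\le l}(1-\lambda_i)$. By Lemma A.1,
$$\mathrm{Error}_j=P_0^2u_j^2+\sum_{k\ge1}P_k^2\,\mathbb E\xi_{k,j}^2.$$
All three bounds hold if $|P_0|>1/2$, so assume $|P_0|\le1/2$.

Let $z_k=\lambda_k|P_k|$. In each case we will find a set $\mathcal G$ of steps with $\lambda_k>0$ on $\mathcal G$ and $\sum_{\mathcal G}z_k\ge1/2$. On such a set, $c_k\ge\lambda_k/\mu^2$ by (A.2). Since $v-\mu^2\ge v/2$, inequality (A.4) gives
$$\mathrm{Error}_j\ge\sigma^2\sum_{\mathcal G}\frac{z_k^2}{b_k}+\frac{\sigma^2v}{2\mu^2}\sum_{\mathcal G}\frac{z_k^2}{b_k^2}.\tag{A.7}$$
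By Cauchy–Schwarz, the first sum is at least $1/(4N)$ and the second is at least $1/(4N^2)$.

**Part 1.** For the last iterate, $P_m=1$ and $P_{k-1}=(1-\lambda_k)P_k$. Hence $|P_k|-|P_{k-1}|\le z_k$, and $\sum_kz_k\ge1/2$. Take $\mathcal G=\{k:\lambda_k>0\}$ in (A.7).

**Part 2.** Now $\lambda_k\le\Lambda\mu^2\le1/2$, so every $P_k$ is nonnegative. Let $S_k=\sum_{l\ge k}\omega_l-P_k$. From $P_{k-1}=\omega_{k-1}+(1-\lambda_k)P_k$, we get
$$S_{k-1}-S_k=z_k,\qquad S_m=0,\qquad S_0\ge1/2.$$
Take $\mathcal G=\{k:S_{k-1}>\max(S_k,0)\}$. Telescoping $\max(S_k,0)$ shows that $\sum_{\mathcal G}z_k\ge1/2$.

For $k\in\mathcal G$ we have $\lambda_k>0$ and $P_{k-1}<1$. Thus $P_k\le2$ and $z_k\le2\Lambda\mu^2$. Hölder's inequality gives
$$\frac18\le\Big(\sum_{\mathcal G}z_k\Big)^3\le\Big(\sum_{\mathcal G}\frac{z_k^2}{b_k^2}\Big)\Big(\sum_{\mathcal G}b_k\sqrt{z_k}\Big)^2\le2\Lambda\mu^2N^2\sum_{\mathcal G}\frac{z_k^2}{b_k^2}.$$
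Substituting into (A.7) proves the bound.

**Part 3.** By (A.2), the set from Part 2 has fewer than $N\mu$ elements. Hence $\sum_{\mathcal G}z_k<2\Lambda N\mu^3\le1/2$. This is a contradiction, so $|P_0|>1/2$.

**Adaptive schedules.** Pad the schedule to $N$ steps with idle steps that use no data. Let $\lambda_k^+=\max(\lambda_k,0)$, which is $\mathcal F_{k-1}$-measurable. By (A.2), $\lambda_k^+\le\Lambda\mu^3b_k$, so $\prod_k(1-\lambda_k^+)\ge1/2$ on every sample path.

Lemma A.1 holds conditionally on the past. By Jensen's inequality, $|e_{k,j}|/\prod_{l\le k}(1-\lambda_l^+)$ is a submartingale. Therefore $|u_j|\le2\,\mathbb E|e_{N,j}|$, and $\mathrm{Error}_j\ge u_j^2/4$. ∎

### A.3 Proof of Theorem 2

**Lower bound.** Let $\delta=\varepsilon N^{-1/\gamma_1}$ for a small constant $\varepsilon>0$, and let $J=\lceil(\kappa_2/\delta)^{1/\alpha}\rceil$. By (A2) and (A3), the numbers $\mu_{J+1},\dots,\mu_{2J}$ lie in $[\delta/C,\delta]$.

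Give $\bar h$ the squared coefficient $\mu_i^{2s}/J\ge\delta^\beta/C$ on each corresponding eigenfunction, and zero elsewhere. Then $\bar h\in\mathcal H_s$. For each of these eigenvalues $-\mu$, one of the following applies.

- If $\gamma_1=\beta$, then $1/N\ge\delta^\beta$.
- If $\gamma_1=2+\beta/2$, then $1/(N^2\mu^4)\ge\delta^\beta$.
- If $\gamma_1=3$, then $4\Lambda N\mu^3\le4\Lambda\varepsilon^3\le1$.

By Theorem 1, each of the $J$ coordinates has error at least $\delta^\beta/C$. Their sum is at least $\delta^{2s}/C$.

**Upper bound.** Let $\delta=N^{-1/\gamma_1}$ and $\mu=L\delta$, where $L$ is a large constant. The constants $C$ below do not depend on $L$. We may assume $\mu\le1$, because the output $h_0=0$ handles bounded $N$. Set
$$m=\lceil\delta^{-2}\rceil,\quad b=\lfloor N\delta^2\rfloor,\quad c=\frac1{m\mu^2},\quad D=\mu^{-1/\alpha},\quad p=4\alpha.$$
Then $c\le L^{-2}$. Since $\gamma_1\ge3$, taking $L\geq6$ gives $b\ge3/\mu\ge D$.

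Run steps $1,\dots,m-1$ with batch size $b$, radius $\rho=b$, and
$$c_k=c(1-k/m)^p,\qquad\eta_k=c_k/(b-1).$$
We also put $c_0=c$. This schedule uses at most $N$ samples and has $a_k=2c_k/(b-1)\le\mu c_k$. For large $L$ it is $\Lambda$-stable, and for $|d|\le R$,
$$c_k(d^2-\mu^2)/2\le\lambda_k(d)\le2cR^2\le1.$$
For $0\le i\le l<k\le m$ we have $c_l\ge c_i\big(1-\frac{l-i}{k-i}\big)^p$. Thus $\sum_{l=i}^{k-1}c_l\ge(k-i)c_i/(p+1)$, and
$$\Pi_{i,k}(d)^2\le\exp\Big(2-\frac{(k-i)c_id^2}{p+1}\Big).\tag{A.8}$$

Let $z_j=d_j^2/\mu^2$ and $\psi_j=\min\{z_j,z_j^{2/(p+1)}\}$. By (A2), $z_j\le\kappa_2^2(D/j)^{2\alpha}$. Splitting the sum at $j=D$ and using $4\alpha/(p+1)<1$ gives
$$\sum_j\min(z_j,1)\le\sum_j\psi_j\le CD.$$
Let $S=\sum_{k=1}^mE_k$ and $A_j=\sum_{k=1}^{m-1}\mathbb E\|\phi_je_{k-1}\|^2$. By (A.1), $\sum_jd_j^2A_j\le R^2S$. Since $\|Te\|_\infty\le R\|e\|$, inequality (A.5) yields
$$\sum_{i=1}^{m-1}\frac{\mathbb E\xi_{i,j}^2}{c_i^2d_j^2}\le\frac Cb\Big[(\mu^2+d_j^2)(m+A_j)+S+\frac mb\Big].\tag{A.9}$$

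*The error along the path.* By (A.8),
$$\sum_k\Pi_{0,k}(d_j)^2\le Cm\min(1,1/z_j),\qquad c_i^2d_j^2\sum_{k>i}\Pi_{i,k}(d_j)^2\le Cc\min(z_j,1).$$
For $\bar h\in\mathcal H_s$ we have $\sum_ju_j^2\min(1,1/z_j)\le C(\mu^{2s}+\mu^2)$. Also $\min(z_j,1)(\mu^2+d_j^2)\le2d_j^2$. Summing (A.6) over $j$ and $k$, and using (A.9), we get
$$S\le Cm(\mu^{2s}+\mu^2)+\frac{Cc}b\Big(m+DS+\frac{Dm}b\Big).$$
Since $cD/b\le L^{-2}$, a large $L$ lets us absorb the term in $S$ on the right. Hence
$$S\le Cm(\mu^{2s}+\mu^2+1/b).\tag{A.10}$$

*The final error.* By (A.8), the squared bias is at most $C\sum_ju_j^2\exp(-z_j/(p+1))\le C\mu^{2s}$. For the variance, (A.8) gives
$$c_i^2d_j^2\Pi_{i,m}(d_j)^2\le Cc^2d_j^2\sup_{0\le\tau\le1}\tau^{2p}\exp\Big(-\frac{\tau^{p+1}z_j}{p+1}\Big)\le\frac{C\psi_j}{m^2(\mu^2+d_j^2)}.$$
Combine this with (A.9), (A.10) and $\sum_j\psi_jA_j\le R^2S/\mu^2$. The variance is at most
$$\frac{CD}{mb}\Big[1+\frac1{\mu^2}\Big(\frac Sm+\frac1b\Big)\Big]\le C\Big[\frac D{mb}+\frac{cD}b\mu^{2s}+\frac{cD}{b^2}\Big].$$
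Finally, $mb\ge N/2$ and $b\ge N\delta^2/2$. Therefore
$$\frac D{mb}\le2\delta^{\gamma_1-1/\alpha}\le2\delta^{2s},\qquad\frac D{b^2}\le4\delta^{2\gamma_1-4-1/\alpha}\le4\delta^{2s}.$$
Thus $E_m\le CL^{2s}\delta^{2s}$. ∎

### A.4 Proof of Proposition 1

A trace class operator satisfies (A2) with $\alpha=1$. Then $\beta=2$ and $\gamma_1=3$, so Theorem 2 gives the upper bound.

For the lower bound, take a sufficiently small negative eigenvalue $d_j=-\mu$. Let $\bar h=\sqrt\mu\,\phi_j$ and $N=\lfloor1/(4\Lambda\mu^3)\rfloor$. Theorem 1(3) gives $\mathrm{Error}\ge\mu/4\ge N^{-1/3}/C$. There are infinitely many such $N$. ∎

### A.5 Proof of Theorem 3

For the lower bound, repeat the argument of Section A.3 with $\gamma_2$ in place of $\gamma_1$, using Theorem 1(1). If $\gamma_2=\beta$, then $1/N\ge\delta^\beta$. If $\gamma_2=1+\beta/2$, then $1/(N\mu)^2\ge\delta^\beta$.

For the upper bound we may assume $\beta\le4$, since otherwise Theorem 2 applies. We start with a weak form of the ordering result of [11, 12], and include its proof for completeness.

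**Lemma A.2.** *Let $I=[y_0,\chi y_0]$ with $y_0>0$ and $\chi>1$, and let $H=2^\ell$ with $\ell\ge1$. There are $\gamma^{(1)},\dots,\gamma^{(H-1)}\in[0,1/y_0]$ with the following properties for all $y\in I$. The product of all the factors $|1-\gamma^{(i)}y|$ is at most $2\exp(-H/\sqrt\chi)$. The product over any run of consecutive indices is at most $\chi^{2\ell}$.*

*Proof.* The map $z(y)=(\chi+1-2y/y_0)/(\chi-1)$ sends $I$ onto $[-1,1]$. Let $z_0=z(0)$. For $|\zeta|\le1$, the Chebyshev polynomials satisfy
$$\mathsf T_{2r}-\zeta=2(\mathsf T_r-\zeta')(\mathsf T_r+\zeta'),\qquad\zeta'=\sqrt{(1+\zeta)/2}.$$
Repeated splitting factors $\mathsf T_{H/2}(z(y))/\mathsf T_{H/2}(z_0)$ along a binary tree. The leaves have the form $1-y/y'$ with $y'\in I$. List the numbers $1/y'$ in leaf order, and append zeros.

The full product is at most $1/\mathsf T_{H/2}(z_0)\le2\exp(-H/\sqrt\chi)$. The product over a subtree has the form $|\mathsf T_r(z)-\zeta|/(\mathsf T_r(z_0)-\zeta)$, which is at most $2/(z_0-1)\le\chi$. Every run of leaves is a union of at most $2\ell$ subtrees. ∎

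**The schedule.** For a large integer $\ell$, set
$$H=2^\ell,\quad Q=\ell^2,\quad m=H^Q,\quad M=H/\ell^4,\quad n=\lceil m^{\gamma_2-1}\rceil.$$
We write $A\lessapprox B$ if $A\le m^{o(1)}B$ as $\ell\to\infty$, uniformly over all indices and over $\bar h\in\mathcal H_s$. The quantities $H^\ell$, $3^Q$ and $(H/M)^Q$ are all $m^{o(1)}$, while $n$ grows as a positive power of $m$.

Let $\tau_q=RM^{-q}$ and $\nu_q=2/(nH^q)$. For $0\le q\le Q$ we have $H^{-q}\le\tau_q\lessapprox H^{-q}$. For large $\ell$ we also have $\nu_q\le\tau_{q+1}/3$.

For $1\le k\le m$, the *level* $q(k)$ is the largest $q$ such that $H^q$ divides $k$. Put $w_k=H^{q(k)}$. For $q<Q$, a *$q$-cell* is an interval $(uH^{q+1},(u+1)H^{q+1})\subseteq(0,m)$ with $u$ an integer. It contains $H-1$ steps of level $q$. Assign to these steps, in order, the values $c_k$ given by Lemma A.2 for
$$I_q=\big[\tfrac23\tau_{q+1}^2,\ \tfrac43\tau_q^2\big],\qquad\chi=2M^2.$$
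We take $\lambda_k(d)=c_k\,d(d+\nu_{q(k)})$. Note that $c_k\le\frac32H^2w_k^2\le\frac32m^2$.

To define the batch sizes, write $k=\sum_pk_pH^p$ in base $H$, and set
$$Y_k=H^{\#\{p:\ q(k)<p<Q,\ k_p=0\}},\qquad Z_k=H^{\#\{p:\ q(k)<p<Q,\ k_p=H-1\}},\qquad b_k=nw_kY_kZ_k.$$
The factor $Y_k$ is large shortly after a longer step, and $Z_k$ is large shortly before one. We have $Y_m=1$, and counting leading zeros gives $Y_k\ge m/(Hk)$.

Since $\nu_{q(k)}(b_k-1)>1$, formula (A.3) realizes every step as a SAM step. Summing over digits, the number of samples is
$$\sum_{k<m}b_k=n\sum_{q<Q}H^q(H-1)(3H-2)^{Q-1-q}\le Q3^Qnm\lessapprox m^{\gamma_2}.\tag{A.11}$$

For $0\le i<k\le m$, write $t=k-i$ and
$$\theta_{ik}=\max\big\{1,\ \max_{i<l<k}w_l/t\big\}^4,$$
with $\theta_{ik}=1$ when $t=1$. The next lemma shows that any $t$ consecutive steps remove the error along eigenvalues much larger than $1/t$.

**Lemma A.3.** *For large $\ell$ and every $0<|d|\le R$, either $\Pi_{i,k}(d)^2\le m^{-6}$, or else both $|d|\lessapprox1/t$ and $\Pi_{i,k}(d)^2\lessapprox\theta_{ik}$.*

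*Proof.* Let $r$ be the largest index in $\{0,\dots,Q\}$ with $|d|\le\tau_r$. We group the steps by level.

*Levels $q<r$.* Here $|d|\le\tau_{q+1}$, so $-c_l\nu_q\tau_r\le\lambda_l(d)\le2$. Hence $|1-\lambda_l(d)|\le\exp(c_l\nu_q\tau_r)$. Over any time interval of length $H^{r+1}$, these exponents sum to at most
$$\sum_{q<r}H^{r+1-q}\cdot\tfrac32H^{2q+2}\nu_q\tau_r=\frac{3rH^{r+3}\tau_r}n\lessapprox\frac1n.$$
These steps therefore contribute a factor of at most $2$ in each such interval. If $r=Q$, the second alternative follows. Assume from now on that $r<Q$.

*Level $r$.* Since $\tau_{r+1}<|d|\le\tau_r$, we have $d(d+\nu_r)\in I_r$. Suppose $(i,k)$ contains exactly $J$ complete $r$-cells. By Lemma A.2, each contributes at most $2\exp(-\ell^4/\sqrt2)$. There are at most two partial cells, and each contributes at most $\chi^{2\ell}=m^{o(1)}$.

*Levels above $r$.* The interval contains at most $J+1$ such steps. Each contributes at most $1+2c_ld^2\le4R^2m^2$.

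If $J\ge1$, these bounds give
$$|\Pi_{i,k}(d)|\le2^{J+2}\chi^{4\ell}\big(2\exp(-\ell^4/\sqrt2)\big)^J(4R^2m^2)^{J+1}\le m^{-3},$$
because $\log m=\ell^3\log2$. If $J=0$, then $t<2H^{r+1}$, so $|d|\le\tau_r\lessapprox1/t$. There is then at most one step $l$ of level above $r$, and it contributes $\lessapprox1+w_l^2/t^2$. This gives the second alternative. ∎

Assumption (A2) implies $\sum_{|d_j|\le\tau}d_j^2\le C\tau^{2-1/\alpha}$. Also $\theta_{0k}=1$, and $2s+2\le6$ because $\beta\le4$. Lemma A.3 therefore yields
$$\sum_jd_j^{2p}\,\Pi_{i,k}(d_j)^2\lessapprox\theta_{ik}\,t^{1/\alpha-2p}\qquad(p=1,2,3),\tag{A.12}$$
$$\sum_ju_j^2d_j^{2p}\,\Pi_{0,k}(d_j)^2\lessapprox k^{-2s-2p}\qquad(p=0,1).\tag{A.13}$$

The batch sizes were chosen to satisfy the following inequality.

**Lemma A.4.** *For $0<i<k\le m$, let*
$$W_{ik}=\theta_{ik}\,\frac{Y_i^2}{Z_i}\,\max\Big\{1,\frac{w_k}t\Big\}\Big[\Big(\frac{w_i}t\Big)^2+\Big(\frac{w_i}t\Big)^3\Big].$$
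*Then $\sum_{0<i<k}W_{ik}\lessapprox Y_k^3$.*

*Proof.* It suffices to fix $r\in\{1,\dots,Q\}$ and sum over the $i$ with $H^{r-1}\le t<H^r$. For these $i$, the interval $[i,k]$ contains at most one multiple of $H^r$. Every other index $l$ in it has $w_l\le t$.

If $H^r\nmid i$, factor $Y_i=Y_i^{<}Y_i^{\ge}$ according to the digit positions $p<r$ and $p\ge r$. Put $y_i=w_iY_i^{<}/H^r\le1$. These indices have distinct residues modulo $H^r$, so summing over digits as in (A.11) gives $\sum_iy_i\le Q2^Q$. Moreover,
$$Y_i^2\big[(w_i/t)^2+(w_i/t)^3\big]\le2H^2(Y_i^{\ge})^2y_i.$$
If $[i,k]$ contains no multiple of $H^r$, then $i$ and $k$ have the same digits in positions $p\ge r$. Thus $Y_i^{\ge}\le Y_k$, and $W_{ik}\lessapprox Y_k^2y_i$.

Otherwise, let $l$ be the multiple of $H^r$ in $[i,k]$. Put $A=H^{q(l)-r}$, so that $w_l/t\le HA$. We use two facts about digits.

- If $i<l$, the digits of $i$ in positions $r,\dots,q(l)-1$ equal $H-1$, and those above $q(l)$ agree with $l$. Hence $Z_i\ge A$ and $Y_i^{\ge}\le HY_l$.
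- If $k>l$, the digits of $k$ in positions $p\ge r$ agree with $l$. Hence $Y_k\ge AY_l$.

For $i<l=k$, the factor $w_k/t$ is absorbed by $Z_i$, and $W_{ik}\lessapprox Y_k^2y_i$. For $i<l<k$, we have $\theta_{ik}\le(HA)^4$, so $W_{ik}\lessapprox A^3Y_l^2y_i\le Y_k^3y_i$. The case $i=l$ occurs for at most one $i$, and then $W_{ik}\lessapprox A^3Y_l^2\le Y_k^3$. Summing these bounds proves the lemma. ∎

**Bounding the error.** Let $E_k'=\mathbb E\|Te_{k-1}\|^2$, and define the finite numbers
$$X=\max_{1\le k\le m}\frac{1+E_k}{Y_k^3},\qquad G=\max_{1\le k\le m}\frac{nw_kE_k'}{Y_k^3}.$$
We first show that $X,G\lessapprox1$. By construction, $c_i^2/b_i\lessapprox w_i^3/(nY_iZ_i)$ and $\nu_{q(i)}^2+1/b_i\le5/(nw_i)$. Assumption (A4) and inequality (A.5) then give
$$\mathbb E\xi_{i,j}^2\lessapprox\frac{Y_i^2}{Z_i}\Big[X\,\frac{w_i^3d_j^4}n+(X+G)\frac{w_i^2d_j^2}{n^2}\Big].$$
Insert this into (A.6), and apply (A.12) and (A.13). With
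$$f(t)=X\,\frac{t^{1/\alpha-1}}n+(X+G)\frac{t^{1/\alpha}}{n^2},$$
we obtain
$$E_k\lessapprox k^{-2s}+\sum_{0<i<k}W_{ik}\min\Big\{1,\frac t{w_k}\Big\}f(t),\tag{A.14}$$
$$E_k'\lessapprox k^{-2s-2}+\sum_{0<i<k}W_{ik}\frac{f(t)}{t\,w_k}.\tag{A.15}$$
Since $\alpha\ge1$ and $n^2\ge m^\beta$, for $1\le t\le m$ we have
$$f(t)\le\frac Xn+(X+G)m^{-2s},\qquad\frac{nf(t)}t\le X+\frac{X+G}n.$$
For the first term of (A.15), we use $w_k\le k$, $Y_k\ge m/(Hk)$ and $\gamma_2-1\le\min\{3,1+2s\}$. These give
$$\frac{nw_kk^{-2s-2}}{Y_k^3}\lessapprox\frac{nk^{2-2s}}{m^3}\le2.$$
Lemma A.4 now turns (A.14) and (A.15) into
$$X\lessapprox1+\frac Xn+(X+G)m^{-2s},\qquad G\lessapprox1+X+\frac{X+G}n.$$
Both $n$ and $m^{2s}$ grow as positive powers of $m$. The second inequality therefore gives $G\lessapprox1+X$, and the first then gives $X\lessapprox1$. Hence $G\lessapprox1$ as well.

Finally, apply (A.14) at $k=m$, where $w_m=m$ and $Y_m=1$. Since $tf(t)$ is increasing and $n\ge\max\{m^{\beta-1},m^{\beta/2}\}$,
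$$E_m\lessapprox m^{-2s}+f(m)\lessapprox m^{-2s}+\frac{m^{1/\alpha-1}}n+\frac{m^{1/\alpha}}{n^2}\le3m^{-2s}.$$
Given $N$, choose the largest $\ell$ whose schedule fits the budget. By (A.11), and because $(\ell+1)^3/\ell^3\to1$, this choice has $m\ge N^{1/\gamma_2-o(1)}$. The error is therefore at most $N^{-2s/\gamma_2+o(1)}$. ∎
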